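# Queue feedback in the Rate Control Protocol (RCP) can raise or lower the global stability threshold by an arbitrary factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing stability analyses of the Rate Control Protocol (RCP) favor removing its queue size feedback. We show that this preference cannot be strengthened to a comparison that holds for every set of delays. We consider the small-buffer fluid model on a single bottleneck, with gain $a$ and any fixed positive weight on the queue. Given $2\pi^2/3<a_1<a_2$, we construct a finite set of delays for which RCP with queue feedback is globally stable for all $a\le a_2$, while RCP without it has a non-constant periodic solution for every $a\in[a_1,a_2]$. For another set of delays, RCP without queue feedback is globally stable at all gains, while RCP with it has a non-constant periodic solution at some gain below $2\pi^2/3$. In both examples, both designs are locally stable at all the gains concerned.

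**Index Terms.** Congestion control, heterogeneous delays, global stability, periodic solutions.

## I. Introduction

In explicit congestion control, routers tell sources how fast to send. In the Rate Control Protocol (RCP), a router adjusts its advertised rate according to its spare capacity and the size of its queue. Sources respond after different delays, so the gain $a$ of this adjustment has to be chosen with care.

Whether the queue term belongs in the protocol has been examined in a series of papers on the small-buffer model of [2]. Voice, Abuthahir and Raina [1] studied a single bottleneck with arbitrary delays. Without the queue term, they proved global stability for $a<1/2$. With a queue term of weight $b$, their sufficient condition is stricter, and the gain it allows shrinks like $\sqrt b$ as $b\to0$. They took this as evidence for dropping the term. Local stability and Hopf bifurcation analyses for one delay [3] and two delays [4] point the same way.

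Comparing sufficient conditions does not compare the true thresholds, and it is natural to ask whether the conclusion of [1] can be improved so that it does. With a common delay it can. Without the queue term the model is then Wright's equation, which is globally stable up to $a=\pi/2$ [5]. With the queue term, even local stability is lost before $\pi/2$ [3].

In this paper we show that no such improvement is possible for heterogeneous delays, even at the cost of a factor depending on $b$. For every $b>0$, the ratio of the two global stability thresholds can be made arbitrarily large, and it can also be made zero. We know of no earlier example in which the queue term raises the threshold. The examples use specially chosen delays, and their oscillations occur at gains outside the range certified in [1].

Our starting point is due to Levin and Nohel [6]. They studied integro-differential equations that include the model without queue feedback. Strictly convex kernels give convergence, whereas the linear kernel admits periodic solutions of a conservative second-order equation; see also Hale [7]. We perturb that kernel. The queue term adds a second non-linearity, which we handle with a relative entropy functional of the kind used for epidemic models in [8]. The main new observation is that queue feedback makes the periodic solutions asymmetric in time, always in the same direction. A suitable perturbation therefore damps them while sustaining those of the other design.

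Section II describes the model. Section III constructs the two examples and applies them to RCP. Section IV summarizes the results and lists some open questions.

## II. RCP Model

We use the single-bottleneck system analyzed in [1, Section III]. There are $N$ flows, with delays $\tau_r\ge0$ whose average is the constant $\bar T$. The advertised rate $R$ satisfies
$$\dot R(t)=\frac{aR(t)}{C\bar T}\Big(C-y(t)-\frac{bC\sigma^2y(t)}{2(C-y(t))}\Big),\qquad y(t)=\sum_rR(t-\tau_r).\tag{1}$$
Here $C$ is the capacity, $\sigma>0$ measures traffic variability, and $b\ge0$.

Choose units in which $C=1$ and all delays lie in $[0,1]$. Let $x=NR$, and call $\mu=N^{-1}\sum_r\delta_{\tau_r}$ the *delay profile*. Then (1) becomes
$$\dot x(t)=\kappa x(t)f(y(t)),\qquad y(t)=(\mu*x)(t)=\int x(t-s)\,\mu(ds),\tag{2}$$
with $\kappa=a/\bar T$. The function $f$ is
$$f_0(y)=1-y\ \text{ on }[0,\infty),\qquad\text{or}\qquad f_b(y)=1-y-\frac{b\sigma^2y}{2(1-y)}\ \text{ on }[0,1).$$
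We write $\bar y$ for the zero of $f$. We call (2) *globally stable* if $\bar y$ is locally exponentially stable and every positive solution defined for all $t\ge0$ tends to $\bar y$.

When $b>0$, a solution ceases to exist if its load reaches capacity. This cannot happen in our examples. Call a profile a *staircase* if its delays are $j/n$, $0\le j<n$, with weights $p_0>p_1>\dots>p_{n-1}>0$. For a staircase, take any positive Lipschitz history on $[-2,0]$ with $y<1$ on $[-1,0]$. Write $y=p_0x+w$ and $\vartheta=\max_jp_{j+1}/p_j<1$. Then
$$w(t)\le\vartheta\,y(t-1/n)<\vartheta .$$
On each successive interval of length $1/n$, $w$ is a known Lipschitz function, and $\dot y=\kappa(y-w)f_b(y)+\dot w$ is negative when $y$ is close to $1$. So the solution exists, and stays below capacity, for all time.

## III. Global Stability

As in [1], we first treat a more general system. A *law* is a $C^1$ function $f$ on $[0,y_{\max})$, where $y_{\max}\le\infty$, such that $f'<0$, $f(\bar y)=0$ for some $\bar y>0$, and
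$$F(y)=-\int_{\bar y}^yf\to\infty\quad\text{as }y\to y_{\max}.$$
Both $f_0$ and $f_b$ are laws, and $f_b$ is strictly concave for $b>0$.

For probability measures on $[0,1]$, let $d(\mu,\nu)=\sup_s|\mu[0,s]-\nu[0,s]|$. We identify a density with its measure. Our profiles will be close to the triangular density
$$K_0(s)=2(1-s),$$
whose mean is $1/3$.

**Theorem 1.** *Let $f$ be a strictly concave law, let $2\pi^2<\kappa_1<\kappa_2$, and let $\varepsilon>0$. There is a staircase profile $\mu$ with $d(\mu,K_0)<\varepsilon$ such that:*

1. *with the law $f$, (2) is globally stable for every $\kappa\in(0,\kappa_2]$;*
2. *with the law $f_0$, the equilibrium is locally exponentially stable for every $\kappa\in(0,\kappa_2]$, but (2) has a non-constant positive periodic solution for every $\kappa\in[\kappa_1,\kappa_2]$.*

*Proof.* We perturb $K_0$ in a direction $\psi$, obtain one criterion on $\psi$ for convergence and another for oscillation, and then satisfy both.

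**Step 1: the profiles and an identity.** For $\psi$ continuous on $[0,1]$ and small $\eta>0$, let
$$K_\eta(s)=c_\eta\Big(1-s+\eta\int_s^1(s'-s)\psi(s')\,ds'\Big),$$
where $c_\eta$ makes the integral of $K_\eta$ equal to $1$. Thus $c_\eta\to2$ as $\eta\to0$, and
$$K_\eta(1)=0,\qquad K_\eta'(1)=-c_\eta,\qquad K_\eta''=c_\eta\eta\psi .$$
We always take $\eta$ so small that $1\le-K_\eta'\le3$. The phrase "for small $\eta$" will mean for all sufficiently small $\eta$ and all $\mu$ with
$$d(\mu,K_\eta)\le\eta^2.\tag{3}$$
For large $n$, a staircase satisfying (3) is obtained by placing
$$\lceil n^2K_\eta(j/n)\rceil\ \text{ flows at delay } j/n,\qquad 0\le j<n.\tag{4}$$

For any positive $C^1$ function $x$, put $u=\log x$, $y=\mu*x$ and $z=K_\eta*x$. Integration by parts gives
$$\dot z(t)=\int_0^1|K_\eta'(s)|\big(x(t)-x(t-s)\big)ds,\tag{5}$$
$$|y-z|\le\eta^2\int_{t-1}^t|\dot x|,\qquad|\dot z|\le3\int_{t-1}^t|\dot x|.\tag{6}$$
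Define
$$H_s(t)=x(t-s)\log\frac{x(t-s)}{x(t)}-x(t-s)+x(t),\qquad E(t)=\int_0^1|K_\eta'(s)|H_s(t)\,ds.$$
When $x$ takes values in a compact subset of $(0,\infty)$, $H_s(t)$ lies between two positive multiples of $(x(t)-x(t-s))^2$.

We have $(\partial_t+\partial_s)H_s=(x(t)-x(t-s))\dot u(t)$ and $H_0=0$. Using (5) and integrating by parts in $s$,
$$\dot E=\dot u\,\dot z-c_\eta\Big(H_1+\eta\int_0^1\psi(s)H_s\,ds\Big).\tag{7}$$

**Step 2: cycles of the triangular system.** A *cycle* of a law is a non-constant positive $1$-periodic solution of (2) with $\mu=K_0$. Let $m$ be the mean of a cycle $x$. By (5), $\dot y=2(x-m)$, and hence
$$\kappa F(y)+2(x-m\log x)\ \text{ is constant.}\tag{8}$$
To the cycle we attach the $1$-periodic function
$$\Gamma_x(s)=\int_0^1H_s(t)\,dt=\int_0^1x(t)\big(u(t)-u(t+s)\big)dt.$$
Since $x$ and $u$ are $C^2$, $\Gamma_x$ is $C^4$, with
$$\Gamma_x'''(0)=\int_0^1\dot x\,\ddot u=-\frac12\int_0^1\dot u^2\dot x,\qquad\|\Gamma_x''''\|_\infty\le\|\ddot x\|_2\|\ddot u\|_2.\tag{9}$$

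Suppose that the law is strictly concave. The function $G=f^2/2-|f'(\bar y)|F$ vanishes at $\bar y$, and its derivative $f(y)(f'(y)-f'(\bar y))$ is positive for $y\ne\bar y$. So $G(y)$ has the sign of $y-\bar y$, while $\dot x$ has the opposite sign. By (8), $\int_0^1F(y)\dot x=0$. Therefore
$$\Gamma_x'''(0)=-\kappa^2\int_0^1G(y)\,\dot x>0.\tag{10}$$

Suppose instead that the law is $f_0$. Then $\ddot u=-2\kappa(x-m)$. In terms of the Fourier coefficients $u_j$ of $u$, this gives
$$\Gamma_x(s)=\sum_{j\ge1}\gamma_j(1-\cos2\pi js),\qquad\gamma_j=(2\pi j)^2|u_j|^2/\kappa.\tag{11}$$
In particular $\Gamma_x$ is even. Infinitely many $\gamma_j$ are positive. Otherwise $u$ and $x$ would be non-constant trigonometric polynomials, and the two sides of $\dot x=x\dot u$ would have different degrees.

**Step 3: bounds that do not depend on $\psi$.** In Steps 3–5 the law is $f$ and $\kappa\le\kappa_2$. We claim that there are a compact interval $I\subset(0,\infty)$ and a number $y_1\in(\bar y,y_{\max})$, depending only on $f$ and $\kappa_2$, with the following property. For small $\eta$, every positive solution on $[0,\infty)$ eventually satisfies
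$$x\in I,\qquad y\le y_1,\qquad z\le y_1.\tag{12}$$

Let $g=\kappa_2f(0)$ and $M=2\bar ye^g$. As $\dot u\le g$, we have $y\ge e^{-g}x$ for $t\ge1$. So $x\ge M$ forces $y\ge2\bar y$, and then $u$ decreases at a rate bounded away from zero. Hence eventually $x\le M$ and $\dot y\le\kappa f(0)M$.

If $y>\bar y$ for all large $t$, then $x$ decreases to a limit, which must be $\bar y$. The claim then holds with the constants chosen below.

Otherwise, start from a late time at which $y\le\bar y$. The bound on $\dot y$ shows that $u+F(y)/(Mf(0))$ is non-increasing while $y\ge\bar y$. Hence
$$x\le M\exp\big(-F(y)/(Mf(0))\big)\quad\text{whenever }y\ge\bar y.$$
Choose $y_0\in(\bar y,y_{\max})$ at which the right side is at most $\bar y/18$. Choose $\delta>0$ with $y_1=y_0+2\delta<y_{\max}$.

Eventually $\int_{t-1}^t|\dot x|\le(2g+1)M$, so (6) gives $|y-z|\le\delta$ for small $\eta$. By (5), $\dot z\le3x-z/3$. Thus $z\ge y_0+\delta$ implies $\dot z\le-\bar y/6$. So eventually $z\le y_0+\delta$ and $y\le y_1$.

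It follows that eventually $\dot u\ge-g'$, where $g'=\kappa_2|f(y_1)|$, and so $y\le e^{g'}x$. If $x\le\bar ye^{-g'}/2$, then $\dot u\ge\kappa f(\bar y/2)>0$. This proves (12) with $I=[\bar ye^{-g'}/2,M]$.

These bounds also settle small gains. Let $\Lambda=M\max_{[0,y_1]}|f'|$, so that under (12)
$$|\dot x|\le\kappa\Lambda|y-\bar y|.\tag{13}$$
Put $\kappa_0=1/(4\Lambda)$. Suppose $\kappa\le\kappa_0$ and $L=\limsup|x-\bar y|>0$. By (13), eventually $|y-x|\le L/3$. Then $|x-\bar y|$ decreases at a rate bounded away from zero whenever it is at least $L/2$, which contradicts the definition of $L$. So all solutions converge when $\kappa\le\kappa_0$.

**Step 4: compactness.** Let $\Omega=\kappa_2\max(1,\bar y|f'(\bar y)|)$. Let $\mathcal G$ consist of functions of two kinds:

- $\Gamma_x/\int_0^1(x-\bar y)^2$, for cycles $x$ of $f$ with gain in $[\kappa_0,\kappa_2]$, values in $I$, and load at most $y_1$;
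- $(1-\cos2\pi js)/\bar y$, for integers $1\le j\le\Omega$.

The set $\mathcal G$ does not depend on $\psi$.

A *segment* is a continuous $x:[-3,1]\to I$ that solves (2) on $[-2,1]$, with $y\le y_1$ and $\kappa\in[\kappa_0,\kappa_2]$. Its size $\rho$ is defined by $\rho^2=\frac14\int_{-3}^1(x-\bar y)^2$. By (13),
$$\|\dot x\|_{L^2[-2,1]}\le2\kappa_2\Lambda\rho.\tag{14}$$

Consider segments $x_k$ of sizes $\rho_k>0$, whose profiles tend to $K_0$ and for which $\int_{-2}^1H_1\,dt=o(\rho_k^2)$. We claim that, along a subsequence,
$$s\mapsto\rho_k^{-2}\int_0^1H_s(t)\,dt\quad\text{converges uniformly on $[0,1]$ to a member of }\mathcal G.\tag{15}$$

Let $v_k=(x_k-\bar y)/\rho_k$. By (14), we may assume that $v_k$ converges uniformly on $[-2,1]$, and that the gains and sizes converge. The hypothesis on $H_1$ says that $v_k-v_k(\cdot-1)\to0$ in $L^2[-2,1]$. Hence $v_k$ converges in $L^2[-3,1]$ to a continuous $1$-periodic function $v$ with $\int_0^1v^2=1$. We pass to the limit in the integrated form of (2) on $[-1,1]$.

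If $\rho_k\to\rho>0$, then $\bar y+\rho v$ solves the triangular system. It is not the equilibrium, so it is a cycle, and the limit in (15) is of the first kind.

If $\rho_k\to0$, then $\dot v=-\ell K_0*v$, where $\ell=\kappa\bar y|f'(\bar y)|\in(0,\Omega]$. Convolution with $K_0$ preserves the mean and multiplies the $j$th Fourier coefficient by $1/(\pi ij)$ for $j\neq0$. So $v$ is a sinusoid of frequency $2\pi j$, with $2\pi^2j^2=\ell$. Since
$$H_s(t)=(1+o(1))\frac{(x_k(t)-x_k(t-s))^2}{2\bar y},$$
the limit is of the second kind. This proves (15).

Applying (15) to cycles shows that $\mathcal G$ is compact in the uniform norm. For the cycles in its definition, (2) and $\dot y=2(x-m)$ give $\|\ddot u\|_2,\|\ddot x\|_2=O(\rho)$. By (9), $\mathcal G$ is bounded in $C^4$. It is therefore compact in $C^3$.

**Step 5: a criterion for convergence.** Suppose that
$$\int_0^1\psi\,\Gamma>0\quad\text{for all }\Gamma\in\mathcal G.\tag{16}$$
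We show that, for small $\eta$, all positive solutions on $[0,\infty)$ converge for every $\kappa\le\kappa_2$. By Step 3 we may assume $\kappa\ge\kappa_0$.

There is an integer $k$ such that, for small $\eta$, every segment satisfies
$$k\int_{-2}^1H_1\,dt+\int_0^1\!\!\int_0^1\psi(s)H_s(t)\,ds\,dt\ge\rho^2/k.\tag{17}$$
If not, choose for each $k$ a counterexample with $\eta\le1/k$. Its size $\rho_k$ is positive. The double integral is $O(\rho_k^2)$, so $\int_{-2}^1H_1\,dt=O(\rho_k^2/k)$. Then (15) produces $\Gamma\in\mathcal G$ with $\int\psi\Gamma\le0$, contrary to (16).

Take a solution at times when (12) holds, and let $W=\kappa F(z)+E\ge0$. By (7),
$$\dot W=\kappa\big(f(y)-f(z)\big)\dot z-c_\eta\Big(H_1+\eta\int_0^1\psi H_s\,ds\Big).$$
For integers $j\ge j_0$, with $j_0$ large, $x(j+\cdot)$ is a segment. Let $\rho_j$ be its size. By (6) and (14), the first term of $\dot W$ is $O(\eta^2\rho_j^2)$ on $[j,j+1]$, with a constant depending only on $f$ and $\kappa_2$.

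Now sum (17) over $j_0\le j\le J$. Each unit interval is counted at most three times in the terms involving $H_1$. So if $3k\eta\le1$,
$$W(J+1)\le\text{const}-\big(c_\eta\eta/k-O(\eta^2)\big)\sum_{j=j_0}^J\rho_j^2,$$
where the constant does not depend on $J$. For small $\eta$ it follows that $x-\bar y$ is square integrable. Since $\dot x$ is eventually bounded, $x\to\bar y$.

**Step 6: a criterion for oscillation.** This step applies to any law. We use the standard device of adding an artificial damping $\lambda$ and then forcing it to vanish. For a $1$-periodic $C^1$ function $U$, consider
$$\begin{gathered}\dot U(\theta)=P\kappa f\Big(\int e^{U(\theta-s/P)}\mu(ds)\Big)-\lambda\Big(e^{U(\theta)}-\int_0^1e^U\Big),\\ U(0)=\log\bar y+\alpha,\qquad\dot U(0)=0.\end{gathered}\tag{18}$$
The unknowns are $(U,\kappa,\lambda)$ and the parameters are $(\alpha,P,\mu)$. When $\lambda=0$, $x(t)=e^{U(t/P)}$ is a $P$-periodic solution of (2).

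We view (18) as the vanishing of a map from $C^1\times\mathbb R^2$ to $C^0\times\mathbb R^2$, on spaces of $1$-periodic functions. The map and its derivative in the unknowns are jointly continuous in all variables, with the metric $d$ on $\mu$. The derivative is a compact perturbation of differentiation in $U$, so it is Fredholm of index zero. Call a cycle *regular* if its logarithm solves (18) with $(P,\mu,\lambda)=(1,K_0,0)$ and the derivative there is injective, hence invertible.

Let $x_\alpha$, $\alpha_1\le\alpha\le\alpha_2$, be a family of regular cycles, continuous in $C^1$, with gains $\kappa(\alpha)$. Suppose that
$$\int_0^1\psi\,\Gamma_{x_\alpha}<0\quad\text{for all }\alpha\in[\alpha_1,\alpha_2].\tag{19}$$
Fix $\varepsilon'>0$. We show that, for small $\eta$, (2) has a non-constant periodic solution

- (a) at some gain within $\varepsilon'$ of $\kappa(\alpha_1)$, and
- (b) at every gain in $[\kappa(\alpha_1)+\varepsilon',\,\kappa(\alpha_2)-\varepsilon']$.

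The implicit function theorem, applied uniformly along the compact family, extends it to solutions $(U,\kappa,\lambda)$ of (18). These depend continuously on $\alpha\in[\alpha_1,\alpha_2]$, on $P\in[1,P_1]$ and on $\mu$ near $K_0$. We take $P_1>1$ irrational.

Put $x(t)=e^{U(t/P)}$, let $\langle\cdot\rangle$ denote the average over a period, and let $m=\langle x\rangle$. Along the original family, $\dot z=2(x-m)$ when $\eta=0$. So for $P_1$ close to $1$ and small $\eta$, the function $x$ is non-constant, $|\kappa-\kappa(\alpha)|<\varepsilon'$, and $\langle(x-m)\dot z\rangle>0$.

By (18), $\dot u=\kappa f(y)-(\lambda/P)(x-m)$. Average (7), using $\langle f(z)\dot z\rangle=0$ and (6). This gives
$$\frac\lambda P\big\langle(x-m)\dot z\big\rangle=-c_\eta\langle H_1\rangle-c_\eta\eta\int_0^1\psi(s)\langle H_s\rangle\,ds+O(\eta^2).$$

At $P=1$ we have $H_1=0$, and $\langle H_s\rangle\to\Gamma_{x_\alpha}(s)$ uniformly as $\eta\to0$. By (19), $\lambda>0$ for small $\eta$.

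At $P=P_1$ and $\mu=K_0$ we have $\langle H_1\rangle>0$, because a non-constant continuous function cannot have both periods $1$ and $P_1$. By compactness in $\alpha$ and continuity in $\mu$, $\langle H_1\rangle$ stays bounded away from zero as $\eta\to0$. So $\lambda<0$ at $P=P_1$ for small $\eta$.

The intermediate value theorem now gives (a). For a gain $\kappa^\circ$ as in (b), $\kappa-\kappa^\circ$ is negative at $\alpha=\alpha_1$ and positive at $\alpha=\alpha_2$. The Poincaré–Miranda theorem on $[\alpha_1,\alpha_2]\times[1,P_1]$ gives a common zero of $\kappa-\kappa^\circ$ and $\lambda$. This proves (b).

**Step 7: regular cycles of $f_0$.** For $\alpha>0$, let $w_\alpha$ solve
$$\ddot w=1-e^w,\qquad w(0)=\alpha,\qquad\dot w(0)=0.$$
It is periodic, and its period $\Pi(\alpha)$ is continuous and tends to $2\pi$ as $\alpha\to0$. Also $\Pi(\alpha)\to\infty$ as $\alpha\to\infty$, because $\ddot w\le1$ while $\dot w$ reaches $\sqrt{2(e^\alpha-1-\alpha)}$.

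Set $U(\theta)=w_\alpha(\Pi(\alpha)\theta)$, $x=x_\alpha=e^U$ and $\kappa=\kappa(\alpha)=\Pi(\alpha)^2/2$. Then $\ddot U=-2\kappa(x-1)$, so $x$ has mean $1$. The function $\dot U-\kappa(1-K_0*x)$ has zero derivative and zero mean. Hence $x$ is a cycle of $f_0$.

To check regularity, let $(V,\delta\kappa,\delta\lambda)$ lie in the kernel of the derivative:
$$\dot V=\delta\kappa\,(1-y)-\kappa K_0*(xV)-\delta\lambda\,(x-1),\qquad V(0)=\dot V(0)=0.$$
Taking means gives $\int_0^1xV=0$. Differentiating then gives
$$\ddot V+2\kappa xV=-2\,\delta\kappa\,(x-1)-\delta\lambda\,\dot x.$$
The function $\dot U$ solves the homogeneous equation. Multiplying by it and integrating gives $\delta\lambda\int_0^1x\dot U^2=0$, so $\delta\lambda=0$.

The initial conditions now force $V(\theta)=\delta\kappa\,\theta\dot U(\theta)/(2\kappa)$. Periodicity requires $\dot V(1)=0$, and $\ddot U(1)\ne0$. So $\delta\kappa=0$ and $V=0$, and every $x_\alpha$ is regular.

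**Step 8: the choice of $\psi$.** Since $\kappa_1>2\pi^2$, we can choose $0<\alpha_1<\alpha_2$ with $\kappa(\alpha_1)<\kappa_1$ and $\kappa(\alpha_2)>\kappa_2$. The coefficients in (11) are continuous in $\alpha$. By Step 2 and compactness, there is a $J$ such that $\sum_{\Omega<j\le J}\gamma_j>0$ throughout $[\alpha_1,\alpha_2]$. Put
$$\psi_0(s)=1+A\sum_{\Omega<j\le J}\cos2\pi js,$$
with $A$ so large that, throughout $[\alpha_1,\alpha_2]$,
$$\int_0^1\psi_0\,\Gamma_{x_\alpha}=\sum_{j\ge1}\gamma_j-\frac A2\sum_{\Omega<j\le J}\gamma_j<0.$$

Members of $\mathcal G$ of the second kind have $\int\psi_0\Gamma=1/\bar y$ and $\Gamma'''(0)=0$. Members of the first kind have $\Gamma'''(0)>0$, by (10). So $\Gamma'''(0)$ is non-negative on $\mathcal G$, and is bounded away from zero on the compact subset where $\int\psi_0\Gamma\le0$. For large $B$, therefore,
$$\min_{\Gamma\in\mathcal G}\Big(\int_0^1\psi_0\Gamma+B\,\Gamma'''(0)\Big)>0.$$

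Let $\varphi\ge0$ be smooth, even and $1$-periodic, with $\int_0^1\varphi=1$ and support close to the integers. Set
$$\psi=\psi_0-B\varphi'''.$$
Then $\int\psi\Gamma=\int\psi_0\Gamma+B\int\varphi\,\Gamma'''$. Since $\mathcal G$ is bounded in $C^4$, (16) holds once the support of $\varphi$ is narrow enough. Since $\varphi'''$ is odd and each $\Gamma_{x_\alpha}$ is even, (19) holds too. Steps 5 and 6 now give the convergence and the periodic solutions asserted in the theorem.

**Step 9: local stability.** For either law, the characteristic equation is
$$\zeta+\ell\int e^{-\zeta s}\mu(ds)=0,\qquad 0<\ell\le\Omega.$$
Local exponential stability follows if there is no root with $\operatorname{Re}\zeta\ge0$ [10]. Any such root has $|\zeta|\le\ell$. Taking real parts shows that there is none for $\ell\le1$. As $\ell$ increases, a root can enter only at a point $i\omega$ with $|\omega|\le\ell$ and $\int\cos\omega s\,\mu(ds)=0$.

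Integrating by parts twice,
$$\omega^2\int_0^1K_\eta(s)\cos\omega s\,ds=c_\eta\big(1-\cos\omega+\eta q(\omega)\big),\qquad q(\omega)=\int_0^1\psi(s)(1-\cos\omega s)\,ds.\tag{20}$$
Here $q(\omega)=O(\omega^2)$ near $0$, and $q(2\pi j)=1$ for $1\le j\le\Omega$. So for small $\eta$, $\int K_\eta\cos\omega s\,ds$ is at least a fixed positive multiple of $\eta$ on $[0,\Omega]$. By (3), replacing $K_\eta$ by $\mu$ changes this integral by at most $\Omega\eta^2$. Hence no root enters.

Taking $\eta$ small and $\mu$ as in (4) completes the proof. ∎

Changing the sign of the odd part of $\psi$ exchanges the roles of the two laws.

**Theorem 2.** *Let $f$ be a strictly concave law, let $\kappa_*=2\pi^2/(\bar y|f'(\bar y)|)$, and let $\varepsilon>0$. There is a staircase profile $\mu$ with $d(\mu,K_0)<\varepsilon$ such that:*

1. *with the law $f_0$, (2) is globally stable for every $\kappa>0$;*
2. *with the law $f$, the equilibrium is locally exponentially stable for every $\kappa>0$, but (2) has a non-constant positive periodic solution at some gain within $\varepsilon$ of $\kappa_*$.*

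*Proof.* We first find a regular cycle of $f$. In (18), take $P=1$, $\mu=K_0$ and $U=\log\bar y+\alpha V$, and divide by $\alpha$. The resulting map, and its derivative in $(V,\kappa,\lambda)$, extend continuously to $\alpha=0$. There the problem reads
$$\dot V=-\kappa\bar y|f'(\bar y)|\,K_0*V-\lambda\bar y\Big(V-\int_0^1V\Big),\qquad V(0)=1,\quad\dot V(0)=0.$$
It is solved by $(V,\kappa,\lambda)=(\cos2\pi\theta,\kappa_*,0)$.

The operator $V\mapsto\dot V+2\pi^2K_0*V$ is a Fourier multiplier that vanishes exactly on the modes $\pm1$. Variations of $\kappa$ and $\lambda$ contribute multiples of $\sin2\pi\theta$ and $\cos2\pi\theta$, so they vanish on the kernel of the derivative. The two conditions at $\theta=0$ then remove the modes $\pm1$ from the variation of $V$. So the derivative is invertible.

For small $\alpha>0$, the implicit function theorem gives a non-constant solution of (18), with invertible derivative and $|\kappa-\kappa_*|<\varepsilon/2$. Multiplying (18) by $\dot y=2(x-m)$ and integrating shows that $\lambda=0$. We have obtained a regular cycle $x$.

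By (10), we can choose $\varphi$ as in Step 8 with $\int\varphi\,\Gamma_x'''>0$. Then $\psi=1+B\varphi'''$ satisfies $\int\psi\Gamma_x<0$ for large $B$. Step 6(a), applied to this single cycle, gives the periodic solution for small $\eta$.

For this $\psi$, the function $q$ in (20) is bounded and Lipschitz, is $O(\omega^2)$ near $0$, and equals $1$ at every $2\pi j\ne0$. So for small $\eta$ the right side of (20) is non-negative for all $\omega$. The even extension of $K_\eta$, taken to be zero outside $[-1,1]$, is therefore positive definite. So is its sequence of samples, which means that
$$\tfrac12K_\eta(0)+\sum_{j=1}^{n-1}K_\eta(j/n)\cos j\theta\ge0\quad\text{for all }\theta.$$
For the profile (4) with $n$ large, it follows that
$$\sum_r\cos\omega\tau_r\ge n^2K_\eta(0)/2-n>0.$$
Thus $\int\cos\omega s\,\mu(ds)\ge p$ for all $\omega$ and some $p>0$. The root-crossing argument of Step 9 gives local stability for both laws at every gain.

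The rest is the classical argument for kernels of positive type [9]. With the law $f_0$, put $\xi=x-1$. It is bounded, by the first estimate in Step 3. Moreover,
$$\frac d{dt}(x-1-\log x)=-\kappa\,\xi\,(\mu*\xi).$$
Plancherel's theorem, applied to the restriction of $\xi$ to $[0,t]$, gives $\int_0^t\xi\,(\mu*\xi)\ge p\int_0^t\xi^2-O(1)$. Since $x-1-\log x\ge0$, $\xi$ is square integrable. Its derivative is bounded, so $\xi\to0$. ∎

We now return to RCP. Fix any $b>0$. For a profile $\mu$, let $a^*_b(\mu)$ be the supremum of those $a'$ such that (1) is globally stable for all $a\in(0,a']$. Let $a^*_0(\mu)$ be the same threshold without queue feedback. Recall that $a=\kappa\bar T$, and note that $|\bar T-1/3|\le d(\mu,K_0)$.

**Case A** (queue feedback raises the threshold): Let $2\pi^2/3<a_1<a_2$. Apply Theorem 1 to $f_b$, with $2\pi^2<\kappa_1<3a_1$, $\kappa_2>3a_2$ and $\varepsilon$ small.

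With queue feedback and any $a\le a_2$, every positive Lipschitz history with load below capacity gives a solution that stays below capacity and converges. Without queue feedback, there is a non-constant periodic solution for every $a\in[a_1,a_2]$. Since $2\pi^2/3<6.6$, we can arrange
$$a_0^*(\mu)<6.6,\qquad a_b^*(\mu)\ge a_2,$$
with $a_2$ as large as we please.

**Case B** (queue feedback lowers the threshold): The equilibrium condition gives $\bar y|f_b'(\bar y)|=1+\bar y>1$. So Theorem 2, with $\varepsilon$ small, gives a profile with
$$a_0^*(\mu)=\infty,\qquad a_b^*(\mu)<2\pi^2/3.$$

**Discussion:** For each $b>0$, neither $a_0^*\ge c\,a_b^*$ nor $a_b^*\ge c\,a_0^*$ holds for all profiles, whatever the constant $c>0$. Both failures occur in every neighborhood of the triangular profile. Near that profile, an approximate measurement of the delay distribution cannot decide which design tolerates the larger gain.

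The effect is not an artifact of how the gain is normalized. Without queue feedback, aiming at a lower utilization by replacing $C$ with $\gamma C$, as in [3], only rescales $x$. Matching the linearizations of the two designs multiplies $a$ by $1+\bar y<2$, whereas $a_2/a_1$ is arbitrary.

The oscillations in Case A need not be small. The solution found in Step 6 reaches $e^\alpha$ times the equilibrium rate, with $\Pi(\alpha)^2/2$ close to $\kappa$, and this factor tends to infinity with the gain. Case A also shows that the logistic equation with finitely many delays can lose global stability at an arbitrarily small fraction of its local threshold. With one delay, the two thresholds coincide [5].

Our staircases contain a small fraction of flows with zero delay. In Case A, these serve only to guarantee that the load never reaches capacity. The two conclusions of Theorem 1 hold, for small $\eta$, for every profile satisfying (3). This includes profiles whose delays are all positive.

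## IV. Contributions

We asked how far the design conclusion of [1] can be strengthened. For the single-bottleneck model and every positive queue weight, we constructed finite sets of delays on which queue feedback raises the global stability threshold by an arbitrary factor. We constructed others on which it lowers the threshold from infinity to below $2\pi^2/3$. A stability argument for removing the queue term must therefore rest on the worst case over delays, as in [1], or on assumptions about the delay profile.

Several questions remain. Our compactness arguments give no bound on the number of flows needed, and we have not determined whether the periodic solutions are attracting. We do not claim that $2\pi^2/3$ is the smallest gain at which queue feedback can help. It would also be useful to treat the version of the model in which $\bar T$ is a traffic-weighted average that varies in time.
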